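\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\betab}{\bm{\beta}}
\newcommand{\gammab}{\bm{\gamma}}
\newcommand{\thetab}{\bm{\theta}}
\newcommand{\Phib}{\bm{\Phi}}
\newcommand{\Lambdab}{\bm{\Lambda}}
\newcommand{\mV}{\mathrm{V}}
\newcommand{\mG}{\mathrm{G}}
\newcommand{\mH}{\mathrm{H}}
\newcommand{\mS}{\mathrm{S}}
\newcommand{\sch}{\mathcal{E}}
\newcommand{\Res}{\mathcal{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

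\title{\bf The Privacy Time of PPSC Gossip Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Privacy-Preserving-Summation-Consistent (PPSC) gossip masks the values held by $n$ nodes without changing their sum. Liu, Wu, Manchester and Shi proved that one pass over a spanning tree is differentially private if the noise is large enough. We study how many steps are needed at an arbitrary noise level. The eavesdropper sees the schedule and the final states but no packets, and adjacent inputs have equal sums and $\ell_1$ distance at most $\delta$. For Laplace noise we find the exact pure privacy level of every deterministic schedule. Our main result concerns randomized gossip with a symmetric selection matrix on a connected network of maximal effective resistance $R$, with Laplace or Gaussian noise of variance $2v^2$. For $\epsilon\le1$ and $\eta\le(\epsilon/n)^4$, the least number of steps giving $(\epsilon,\eta)$-differential privacy lies between constant multiples of $n\bar\kappa\log(1/\eta)$ and $R^{3/2}n\bar\kappa\log(1/\eta)$, where $\bar\kappa$ is $\delta/(\epsilon v)$ truncated to $[1,n]$. The bounds match in every parameter when $R$ is bounded, as it is on expanders, hypercubes and tori of fixed dimension at least three. On such networks the cost of small noise is at most linear in $\delta/(\epsilon v)$, whereas for additive pairwise masks it is at least quadratic.
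\end{abstract}

\section{Introduction}

Many tasks in distributed control, estimation and learning reduce to computing a sum over a network, and gossip algorithms do this through uncoordinated pairwise exchanges \cite{boyd}. The exchanged states can expose the data of individual nodes. One remedy is to inject noise into the consensus iteration \cite{huang,mo}. Another is to begin with a secure phase that scrambles the data but keeps their sum, so that the scrambled values can be processed in public. The Privacy-Preserving-Summation-Consistent (PPSC) mechanism of Liu, Wu, Manchester and Shi \cite{part1,part2} is of the second kind.

For PPSC gossip along a spanning tree, \cite[Theorem 2]{part2} gives a spectral condition on the Laplace noise that suffices for differential privacy. Ren, Wang, Yuan and Shi \cite{ren} have since found necessary and sufficient conditions for linear mechanisms whose noise matrix has full column rank, a class that contains the spanning tree case. For randomized PPSC gossip, the best guarantee we know is due to Wang, Liu, Manchester and Shi \cite[Theorem 1]{wang}. It requires a noise level that stays bounded away from zero however long the algorithm runs. These results leave open the rate at which random gossip steps can be traded for noise.

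In this paper we bound that rate from both sides. The eavesdropper knows the schedule and the final states. Inputs are adjacent if they have equal sums and $\ell_1$ distance at most $\delta$, the noise has variance $2v^2$, and $\kappa=\delta/(\epsilon v)$. We prove the following.
\begin{itemize}
\item For Laplace noise and any fixed schedule, the best pure privacy level is $\delta/(2v)$ times an explicit graph distance (Theorem \ref{thm:det}).
\item Consider randomized gossip with a symmetric selection matrix on a connected network of maximal effective resistance $R$, with Laplace or Gaussian noise. Let $\epsilon\le 1$, $\eta\le(\epsilon/n)^4$ and $\bar\kappa=\min\{\max\{\kappa,1\},n\}$. Then $(\epsilon,\eta)$-differential privacy holds after $O(R^{3/2}n\bar\kappa\log(1/\eta))$ steps and requires $\Omega(n\bar\kappa\log(1/\eta))$ steps (Theorem \ref{thm:main} and Corollary \ref{cor}). This is the main result. It is tight when $R$ is bounded.
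\item In the same setting the ring requires $\Omega(n\bar\kappa^2\log(1/\eta))$ steps, so some dependence on the network is unavoidable. For $\kappa\ge10$, additive pairwise masking requires $\Omega(n\kappa^2\log(1/\eta))$ steps on every network (Proposition \ref{prop}).
\end{itemize}
The gain over additive masking arises because a PPSC node hands on its whole state, earlier noise included. Noise therefore gathers at the nodes that carry the data. To our knowledge this effect has not been quantified before.

Section \ref{sec:pre} fixes the privacy notion and recalls facts on electrical networks. Sections \ref{sec:det} and \ref{sec:rand} treat deterministic and randomized gossip, and Section \ref{sec:con} concludes. The proofs are in the appendices.

\section{Preliminaries}\label{sec:pre}

\subsection{PPSC Mechanism}
Let $\mG$ be a connected undirected graph on $\mV=\{1,\dots,n\}$ with $n\ge3$. Node $i$ holds $\beta_i\in\R$. A PPSC gossip algorithm follows a \emph{schedule} $\sch$ of exchanges between neighbors and returns $\betab^\sharp\in\R^n$ with $\1^\top\betab^\sharp=\1^\top\betab$. As in \cite[Theorems 1 and 2]{part2} and \cite{wang}, the packets are secure and the eavesdropper observes $\mathcal P(\betab)=(\sch,\betab^\sharp)$.

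\begin{definition}
Inputs $\betab,\betab'$ are $\delta$-adjacent if $\1^\top\betab=\1^\top\betab'$ and $\|\betab-\betab'\|_1\le\delta$. The mechanism is $(\epsilon,\eta)$-differentially private if
\[
\Prob(\mathcal P(\betab)\in \mathrm A)\le e^\epsilon\,\Prob(\mathcal P(\betab')\in \mathrm A)+\eta
\]
for all $\delta$-adjacent inputs and all measurable $\mathrm A$. When $\eta=0$ it is $\epsilon$-differentially private.
\end{definition}

\begin{remark}
The definition printed in \cite{part2} asks for equal sums and a difference in only one coordinate, which forces $\betab=\betab'$. We use the two properties on which the proof in \cite{part2} relies.
\end{remark}

Throughout, $\delta,\epsilon,v>0$, logarithms are natural, and
\[
\kappa=\frac{\delta}{\epsilon v},\qquad \bar\kappa=\min\{\max\{\kappa,1\},n\}.
\]

\subsection{Graph Theory Preliminaries}
Let $\mb Z$ be the Laplacian of a weighted graph on $\mV$, and $\mb Z^+$ its pseudoinverse. The effective resistance is $\Res_{\mb Z}(u,w)=(\eb_u-\eb_w)^\top\mb Z^+(\eb_u-\eb_w)$ if $u,w$ lie in one component, and $\infty$ otherwise. Adding edges does not increase it, and on an unweighted tree it equals the distance. For $u\ne w$, the Dirichlet principle states that
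\begin{equation}\label{eq:dir}
1/\Res_{\mb Z}(u,w)=\min\{\mb f^\top\mb Z\mb f:\ f_u=1,\ f_w=0\},
\end{equation}
and the minimum is attained in $[0,1]^n$. On a connected graph the minimizer is $\mb Z^+(\eb_u-\eb_w)/\Res_{\mb Z}(u,w)$ plus a constant. If $\mb Z=\mb D\mb D^\top$, Thomson's principle states that
\begin{equation}\label{eq:thom}
\Res_{\mb Z}(u,w)=\min\{\|\thetab\|_2^2:\ \mb D\thetab=\eb_u-\eb_w\}.
\end{equation}
See \cite{lp} for background. We write $\preceq$ for the semidefinite order.

\section{Deterministic PPSC Gossiping}\label{sec:det}

\subsection{The Algorithm}
A schedule is a sequence $\sch=((a_1,b_1),\dots,(a_T,b_T))$ of ordered pairs of neighbors. Pairs may repeat, and we allow idle steps with $a_t=b_t$. The noise variables $\gamma_1,\dots,\gamma_T$ are i.i.d., either Laplace or Gaussian, with mean $0$ and variance $2v^2$.

\medskip
\noindent\fbox{\parbox{0.97\linewidth}{{\bf PPSC Gossip Algorithm} \cite{part2}.
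Start from $\mb x=\betab$. At each non-idle step $t=1,\dots,T$:
\begin{enumerate}
\item Node $a_t$ sends $x_{a_t}-\gamma_t$ to $b_t$ and keeps $\gamma_t$ as its state.
\item Node $b_t$ increases its state by the number received.
\end{enumerate}
The final state is $\betab^\sharp$.}}
\medskip

Put $\mb A_t=\mb I+(\eb_{b_t}-\eb_{a_t})\eb_{a_t}^\top$. Then
\[
\betab^\sharp=\mb C\betab+\mb D\gammab,
\]
where $\mb C=\mb A_T\cdots\mb A_1$ and column $t$ of $\mb D$ is $\mb A_T\cdots\mb A_{t+1}(\eb_{a_t}-\eb_{b_t})$. Each $\mb A_t$ maps basis vectors to basis vectors. Hence $\mb C\eb_i=\eb_{\phi(i)}$, where $\phi(i)$ is the node that finally carries $\beta_i$, and every nonzero column of $\mb D$ has the form $\eb_u-\eb_w$. The \emph{noise graph} $\mH$ is the multigraph with one edge $\{u,w\}$ for each such column. Its Laplacian is $\mb D\mb D^\top$. Define
\[
d(\sch)=\max_{i,j}\dist_{\mH}(\phi(i),\phi(j)),\qquad
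\rho(\sch)=\max_{i,j}\Res_{\mb D\mb D^\top}(\phi(i),\phi(j)).
\]
Both may be infinite, and both compare only nodes that carry data.

\subsection{Differential Privacy}

\begin{theorem}\label{thm:det}
Fix any schedule $\sch$.
\begin{itemize}
\item[(i)] With Laplace noise, the mechanism is $\epsilon$-differentially private if and only if
\[
\frac{\delta\, d(\sch)}{2v}\le\epsilon .
\]
\item[(ii)] Let $\epsilon\le1$ and $\ell\ge1$. With Laplace or Gaussian noise, the mechanism is $(\epsilon,e^{-\ell})$-differentially private if $\rho(\sch)\le 1/(2\kappa^2\ell)$.
\end{itemize}
\end{theorem}

When $\sch$ uses each edge of a spanning tree once, $\mH$ is a tree \cite[Theorem 5]{part2}. Let $\Delta$ be its maximum degree and $\sigma_{\rm m}$ the least eigenvalue of $\mb D^\top\mb D$. The level certified by \cite[Theorem 2]{part2} is $\delta\sqrt{n-1}\,\Delta/(v\sigma_{\rm m})$. Distances in $\mH$ are resistances, so they are at most $2/\sigma_{\rm m}$. The certified level thus exceeds the true one by a factor of at least $\sqrt{n-1}\,\Delta$.

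\begin{remark}
When the nonzero columns of $\mb D$ are independent, part (i) also follows from \cite[Theorem 2]{ren}. Here $\mH$ may have cycles and parallel edges. Part (ii) combines two known ideas: spreading the input difference over noise edges, as in \cite{gopa}, and concentration of the privacy loss \cite{dr}. Its role is to reduce the randomized problem to estimating $\rho(\sch)$.
\end{remark}

\subsection{Examples}
\noindent{\bf Example 1.} For the schedule $(5,2),(2,3),(2,1),(3,4)$ of \cite[Example 1]{part2}, the edges of $\mH$ are $\{1,2\},\{1,4\},\{3,4\},\{4,5\}$, and the data end at nodes $1$ and $4$. The exact level is $\delta/(2v)$. Since $\dist_\mH(2,3)=3$, we have $\sigma_{\rm m}\le2/3$, so the level certified in \cite{part2} is at least $9\delta/v$.

\medskip
\noindent{\bf Example 2.} Root a spanning tree, and let each other node send to its parent after all its children have sent. Then $\phi$ is constant and $d(\sch)=0$, so only the sum is revealed. This familiar aggregation order needs global coordination. We now turn to networks that have none.

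\section{Randomized PPSC Gossiping}\label{sec:rand}

In the randomized algorithm of \cite{part2}, the pairs $(a_t,b_t)$ are i.i.d. and independent of the noise, with
\[
\Prob\big((a_t,b_t)=(a,b)\big)=P_{ab}/n .
\]
Here $\mb P$ is a stochastic matrix, and for $a\ne b$ we have $P_{ab}>0$ exactly on the edges of $\mG$. \emph{We assume that $\mb P$ is symmetric.} This covers uniform neighbor selection on regular graphs. It also covers Metropolis weights on every connected graph, with diagonal entries read as idle steps. Put
\[
\mb L=\mb I-\mb P,\qquad R=\max_{i,j}\Res_{\mb L}(i,j).
\]
Then $1\le R\le 2/\lambda_2(\mb L)$, and $nR$ is the largest commute time of the chain $\mb P$.

\subsection{Privacy Time}

\begin{theorem}\label{thm:main}
There is an absolute constant $c_0$ with the following property. Let $\mb P$ be symmetric, $0<\epsilon\le1$ and $0<\eta<1$. Run the randomized algorithm for $T$ steps with Laplace or Gaussian noise.
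\begin{itemize}
\item[(i)] The mechanism is $(\epsilon,\eta)$-differentially private if
\[
T\ge c_0\,nR\,\Big(1+\min\big\{\kappa^2,\ \sqrt R\,\kappa,\ n\big\}\Big)\log\frac n\eta .
\]
\item[(ii)] If the mechanism is $(\epsilon,\eta)$-differentially private, then
\[
T\ge\frac{n\bar\kappa}{300}\,\log\frac{\epsilon^2}{8\eta}.
\]
\end{itemize}
\end{theorem}

\begin{definition}
The privacy time $T^\ast$ is the least $T$ for which the randomized mechanism is $(\epsilon,\eta)$-differentially private.
\end{definition}

\begin{corollary}\label{cor}
In the setting of Theorem \ref{thm:main}, let $\eta\le(\epsilon/n)^4$. For an absolute constant $c_1$,
\[
\frac1{600}\,n\bar\kappa\log\frac1\eta\ \le\ T^\ast\ \le\ c_1R^{3/2}\,n\bar\kappa\log\frac1\eta .
\]
\end{corollary}
\begin{proof}
We have $\epsilon^2/(8\eta)\ge\eta^{-1/2}$ and $n/\eta\le\eta^{-5/4}$. Also $1+\min\{\sqrt R\kappa,n\}\le2\sqrt R\,\bar\kappa$.
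\end{proof}

Under uniform neighbor selection, $R$ is bounded on complete graphs, regular expanders, hypercubes, and the tori $\mathbb Z_m^k$ with fixed $k\ge3$ (see \cite{lp}). On these networks Corollary \ref{cor} determines $T^\ast$ up to a constant factor, uniformly in $n,\delta,v,\epsilon,\eta$. On $\mathbb Z_m^2$ we have $R=O(\log n)$, and the gap is at most of order $\log^{3/2}n$.

Informally, when $R$ is bounded and $t\ll n$, after $nt$ steps a node that carries data holds the inputs of about $t$ nodes. It also holds about $t^2$ uncancelled noise terms. The main work is to show that these terms cannot be removed by combining the outputs of different nodes, that is, that resistances in $\mH$ decay like $t^{-2}$.

\subsection{Discussions}

Two comparisons show what the linear dependence on $\kappa$ relies on. By \emph{additive masking} we mean the rule in which step $t$ adds $\gamma_t$ to $x_{a_t}$ and subtracts it from $x_{b_t}$. This is the pairwise cancelling noise that \cite{gopa,decor} use alongside independent noise.

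\begin{proposition}\label{prop}
Let $0<\epsilon\le1$ and $0<\eta<1$, with Laplace or Gaussian noise.
\begin{itemize}
\item[(i)] On the ring with uniform neighbor selection, $(\epsilon,\eta)$-differential privacy of randomized PPSC gossip requires $T\ge\frac{n\bar\kappa^2}{1600}\log\frac{\epsilon^2}{8\eta}$.
\item[(ii)] Let $\kappa\ge10$. For any schedule drawn independently of the inputs and the noise, $(\epsilon,\eta)$-differential privacy of additive masking requires $T\ge\frac{n\kappa^2}{256}\log\frac{\epsilon^2}{4\eta}$.
\end{itemize}
\end{proposition}

On the ring $R$ is of order $n$. For $\kappa\ge n$ and $\eta\le(\epsilon/n)^4$, part (i) and Theorem \ref{thm:main}(i) both give the order $n^3\log(1/\eta)$. So the leading factor $R$ in Theorem \ref{thm:main}(i) cannot be dropped.

The closest earlier result is \cite[Theorem 1]{wang}, for Gaussian noise and uniform neighbor selection. For small $\eta$ it asks for a standard deviation of order at least $\delta\sqrt{\log(1/\eta)}/(\epsilon\lambda)$, where $\lambda$ is the least nonzero singular value of $\mb D$ over all schedules. A schedule that repeats one pair gives $\mb D$ a single nonzero column, so $\lambda\le\sqrt2$ for every $T$. By contrast, for bounded $R$ and $T$ above a constant multiple of $n\log(n/\eta)$, Theorem \ref{thm:main}(i) allows
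\[
v=O\Big(\frac{\delta\,n\log(n/\eta)}{\epsilon\,T}\Big).
\]
The adjacency notions differ. That of \cite{wang} uses Euclidean distance, which we do not treat, and includes the condition $\mb C(\betab-\betab')\in{\rm range}(\mb D)$, which we do not need. The protocol of \cite{inca} also lowers the noise by using more rounds. It does so by feeding each input in small pieces into a synchronous averaging iteration.

\begin{remark}
It is suggested in \cite[Section 4]{part2} that the randomized algorithm becomes $\epsilon$-differentially private for large $T$. For a fixed number of steps this fails, even if the schedule is hidden. With probability at least $(1-2/n)^T$, node $i$ takes part in no exchange and outputs $\beta_i$. Otherwise the noise of its last exchange gives its output a continuous law. The event that node $i$ outputs $\beta_i$ is therefore null under any input with $\beta_i'\ne\beta_i$. Hence $\eta>0$ is necessary.
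\end{remark}

\section{Conclusions}\label{sec:con}
We found the exact pure privacy level of PPSC gossip with Laplace noise for every fixed schedule. For symmetric randomized gossip we bounded the privacy time on every connected network, and determined its order when the resistance is bounded, $\epsilon\le1$ and $\eta\le(\epsilon/n)^4$. We do not know whether $R^{3/2}$ can be lowered to $R$ in Corollary \ref{cor}. Nonsymmetric selection matrices and eavesdroppers who read packets are not covered.

\section*{Appendices}

\subsection*{A. Key Lemmas}

We read the random schedule from its last step to its first. This is the classical duality between coalescing walks and the voter model \cite{hl}. Let $(a_k,b_k)$, $k\ge1$, be i.i.d. pairs with law $P_{ab}/n$, and let $\E_k$ denote expectation given the first $k$ pairs. Put $\Phib_0=\mb I$, $\mb Z_0=0$, and
\begin{equation}\label{eq:back}
\mb g_k=\Phib_{k-1}(\eb_{a_k}-\eb_{b_k}),\qquad
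\Phib_k=\Phib_{k-1}-\mb g_k\eb_{a_k}^\top,\qquad
\mb Z_k=\mb Z_{k-1}+\mb g_k\mb g_k^\top .
\end{equation}
Then $\Phib_k=\mb A_1\cdots\mb A_k$. So $(\Phib_T,\mb Z_T)$ equals $(\mb C,\mb D\mb D^\top)$ for the reversed schedule, which has the same law as the original one.

Write $\Phib_k\eb_i=\eb_{\phi_k(i)}$ and call $\phi_k(i)$ the \emph{label} of $i$. At step $k$, node $a_k$ copies the label of $b_k$. If the two labels differed, an edge between them is added to $\mb Z$. Let $\mS_k(u)=\phi_k^{-1}(u)$, and call $u$ \emph{alive} if this set is nonempty. Let $\rho_k$ be the largest value of $\Res_{\mb Z_k}$ between labels alive at time $k$. It is nonincreasing in $k$, and $\rho_T$ has the law of $\rho(\sch)$.

By symmetry of $\mb P$, the size $\sigma_k=|\mS_k(u)|$ moves by $+1$ and by $-1$ with the same probability $\1_\mS^\top\mb L\1_\mS/n$, where $\mS$ is the current set. Thus $\sigma_k$ is a martingale, and it moves exactly when $u$ gains an edge.

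We also note that $\mb z^\top\mb L^+\mb z\le R$ whenever $\mb z$ is a convex combination of vectors $\eb_i-\eb_j$. Taking $\mb z=\eb_a-\1/n$ gives $L^+_{aa}\le R$, and hence $|L^+_{ab}|\le R$.

\begin{lemma}\label{lem:drift}
Let $\mb M$ be symmetric, $\mb f\in\R^n$ and $\mb F_k=\Phib_k^\top\mb f$. Then
\[
\E_k\big[\mb F_{k+1}^\top\mb M\mb F_{k+1}\big]-\mb F_k^\top\mb M\mb F_k
\le\frac2n\Big(\max_aM_{aa}\cdot\mb F_k^\top\mb L\mb F_k-\mb F_k^\top\mb L\mb M\mb F_k\Big).
\]
For $\mb M=\mb I$ both sides are zero.
\end{lemma}
\begin{proof}
The pair $(a,b)$ changes $\mb F=\mb F_k$ to $\mb F-(F_a-F_b)\eb_a$. The quadratic form changes by $M_{aa}(F_a-F_b)^2-2(F_a-F_b)(\mb M\mb F)_a$. Average this, using $\sum_bP_{ab}(F_a-F_b)=(\mb L\mb F)_a$ and $\sum_{a,b}P_{ab}(F_a-F_b)^2=2\mb F^\top\mb L\mb F$.
\end{proof}

The next lemma says that a label cannot stay both alive and small for long.

\begin{lemma}\label{lem:occ}
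Let $1\le m\le n/2$ and $\ell\ge1$, and fix a label. From any starting configuration, the number of times $k$ with $1\le\sigma_k\le m$ is less than $160nRm\ell$ with probability at least $1-e^{-\ell}$.
\end{lemma}
\begin{proof}
Put $U_k=R\sigma_k^2-\1_{\mS_k}^\top\mb L^+\1_{\mS_k}$, so that $0\le U_k\le R\sigma_k^2$. The drift of $\sigma_k^2$ is $\frac2n\1_{\mS_k}^\top\mb L\1_{\mS_k}$. Lemma \ref{lem:drift} with $\mb M=\mb L^+$ therefore gives
\[
\E_kU_{k+1}-U_k\ge\frac2n\,\sigma_k\Big(1-\frac{\sigma_k}n\Big)\ge0 .
\]
Let $h\in\{1,2,4,\dots\}$, and call $k$ marked if $h/2<\sigma_k\le\min\{h,n/2\}$. At marked times the drift is at least $h/(2n)$. Start at a marked time, and let $\tau\le\infty$ be the first time that $\sigma\in\{0,2h\}$. Optional stopping gives
\[
\E U_{k\wedge\tau}\le 2Rh\,\E\sigma_{k\wedge\tau}\le2Rh^2 .
\]
So the expected number of marked times before $\tau$ is at most $4nRh$. The martingale $\sigma$ reaches $2h$ with probability at most $1/2$, and $0$ is absorbing. Restarting at the first marked time after $\tau$, we find at most $8nRh$ marked times in total in expectation. Summing over $h<2m$, the count in the lemma has mean at most $32nRm$ from any configuration.

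By Markov's inequality and the strong Markov property, the count reaches $j\lceil64nRm\rceil$ with probability at most $2^{-j}$. Take $j=\lceil\ell/\log2\rceil\le2.45\,\ell$.
\end{proof}

We next prove that $\rho_k$ decays at least like $1/k$.

\begin{lemma}\label{lem:init}
For $x\ge1$ and $k\ge0$, we have $\Prob(\rho_k>1/x)\le n^3\exp\big(3x-k/(8nR)\big)$.
\end{lemma}
\begin{proof}
The matrix $\tilde{\mb Z}_k=\mb Z_k+\frac1n(\mb I-\frac1n\1\1^\top)$ is the Laplacian of a connected weighted graph. Let $r_{ij}(k)=\Res_{\tilde{\mb Z}_k}(\phi_k(i),\phi_k(j))$. Let $\psi(r)=re^{-1/r}$, with $\psi(0)=0$. This function is increasing and convex, and $\psi(r)\le\psi(2r)/2$. Put $\Gamma_k=\max_{i,j}\E\psi(r_{ij}(k))$, so that $\Gamma_0\le2n$. We claim that
\begin{equation}\label{eq:gamma}
\Gamma_{k+1}\le\Big(1-\frac1{8nR}\Big)\Gamma_k .
\end{equation}

Fix $i\ne j$, and write $r_{ab}=r_{ab}(k)$, $r=r_{ij}$ and $r'=r_{ij}(k+1)$. With $\mb h=\mb L^+(\eb_i-\eb_j)$, let
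\[
\bar r=\frac1{\Res_{\mb L}(i,j)}\sum_{a<b}P_{ab}(h_a-h_b)^2\,r_{ab}.
\]
This is a convex combination with deterministic weights, so $\E\psi(\bar r)\le\Gamma_k$.

Call the next pair $(a,b)$ \emph{exceptional} if $a\in\{i,j\}$ and $b\notin\{i,j\}$. This has a fixed probability $p\le2/n$. For such a pair, $r'\le r_{bj}$ or $r'\le r_{ib}$. Since the pair is independent of the past, the mean of $\psi(r')$ given that pair is at most $\Gamma_k$.

Now let the pair be non-exceptional. If $r=0$ then $r'=0$. Suppose that $r>0$. Let $\mb f\in[0,1]^n$ be the minimizer in \eqref{eq:dir} for $\tilde{\mb Z}_k$ and the labels $\phi_k(i),\phi_k(j)$, and put $\mb F=\Phib_k^\top\mb f$. We show that
\begin{equation}\label{eq:gain}
\psi(r')\le(1-c_{ab})\psi(r),\qquad c_{ab}=\frac{(F_a-F_b)^2}{2+r_{ab}/r}.
\end{equation}
If $a=b$ nothing changes, and if $\{a,b\}=\{i,j\}$ then $r'=0$. Otherwise $a\notin\{i,j\}$. The Sherman--Morrison formula then gives $r'=r(1-y)$ with $y=r(F_a-F_b)^2/(1+r_{ab})<1$. Hence $\psi(r')\le\psi(r)e^{-z}$, where
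\[
z=y\Big(1+\frac1r\Big)=\frac{(1+r)(F_a-F_b)^2}{1+r_{ab}}.
\]
As $|F_a-F_b|\le1$, we have $1-e^{-z}\ge z/(1+z)\ge c_{ab}$. This proves \eqref{eq:gain}.

Since $1=F_i-F_j=\sum_{a<b}P_{ab}(h_a-h_b)(F_a-F_b)$, the Cauchy--Schwarz inequality gives
\[
1\le R\,(2+\bar r/r)\sum_{a<b}P_{ab}c_{ab}.
\]
If $\bar r\le2r$, the last sum is at least $1/(4R)$. If $\bar r>2r$, then $\psi(r)\le\psi(\bar r)/2$. In both cases
\[
\psi(r)\sum_{a<b}P_{ab}c_{ab}\ge\frac1{4R}\Big(\psi(r)-\frac{\psi(\bar r)}2\Big).
\]
This also holds for $r=0$ if we set $c_{ab}=0$. Every unordered pair has a non-exceptional orientation, and $P_{ab}c_{ab}$ is symmetric. Therefore
\[
\E\psi(r')\le\Big(1-p-\frac1{4nR}\Big)\E\psi(r)+p\,\Gamma_k+\frac{\Gamma_k}{8nR}.
\]
The first coefficient is positive because $n\ge3$, and \eqref{eq:gamma} follows.

Finally, the term added to $\mb Z_k$ has quadratic form at most $1/4$ on $[0,1]^n$. By \eqref{eq:dir}, if $\rho_k>1/x$ then $r_{ij}(k)>1/(2x)$ for some $i<j$, and so $\psi(r_{ij}(k))>e^{-3x}$. Markov's inequality and a union bound over the pairs finish the proof.
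\end{proof}

The last lemma improves the decay to $1/k^2$. Its proof uses the following result of Tropp \cite[Lemma 2.1]{tropp}. Let $\mb Y_k$ be adapted and $\mb V_k$ predictable, both bounded symmetric $n\times n$ matrices. If $\log\E_{k-1}e^{\mb Y_k}\preceq\mb V_k$ for all $k$, then for every $K$,
\begin{equation}\label{eq:tropp}
\E\tr\exp\Big(\sum_{k\le K}(\mb Y_k-\mb V_k)\Big)\le n .
\end{equation}
Bounding normalized Laplacian increments by resistances is an idea from spectral sparsification \cite{ss}. Here we apply it after adding to the Laplacian a correction built from the resolvent of $\mb L$. The correction converts the drift along single edges of $\mG$ into a drift along long random walks.

\begin{lemma}\label{lem:double}
Let $\ell\ge\log n$ and $1\le\alpha\le n/4$, and put
\[
\rho=\frac1{32R\ell\alpha^2},\qquad K=\lceil6144\,nR^2\alpha\ell\rceil .
\]
Given any history up to time $k_0$ with $\rho_{k_0}\le\rho$, we have $\rho_{k_0+2K}\le\rho/4$ with probability at least $1-2ne^{-\ell}$.
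\end{lemma}
\begin{proof}
Condition on the history and count time from $k_0$, so that $\mb Z_0$ and $\Phib_0$ now denote the matrices at that time. Let $\mb W=(\mb Z_0^+)^{1/2}$. If $u,w$ are alive at any time $k\ge0$, then
\begin{equation}\label{eq:white}
\eb_u-\eb_w\in{\rm range}(\mb Z_0),\qquad\|\mb W(\eb_u-\eb_w)\|_2^2\le\rho .
\end{equation}

\emph{Step 1: the correction.} Put $s=4R\alpha$, $\mb Q=(\mb I+s\mb L)^{-1}$ and $\mb N=\mb I-\mb Q=s\mb L\mb Q$. The matrix $\mb Q$ is a convex combination of powers of $\mb P$, so it is symmetric and stochastic. Thus $\mb N$ is the Laplacian with weights $Q_{ab}$, and $0\preceq\mb N\preceq\mb I$. From $\mb Q\preceq\frac1n\1\1^\top+\frac1s\mb L^+$ we get $Q_{aa}\le1/n+R/s\le1/(2\alpha)$. Define
\[
\mb B_k=\mb W\Phib_k\mb N\Phib_k^\top\mb W,\qquad
\Lambdab_k=\mb W\Phib_k\mb L\Phib_k^\top\mb W .
\]
Lemma \ref{lem:drift}, applied with $\mb M=\mb I$ and $\mb M=\mb Q$, gives
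\[
\E_{k-1}\mb B_k-\mb B_{k-1}\succeq\frac2{ns}\mb B_{k-1}-\frac1{n\alpha}\Lambdab_{k-1}.
\]
Let $\alpha_k=\alpha$ for $k\le K$, and $\alpha_k=\alpha(1+\frac1{ns})^{K-k}$ for $K<k\le2K$. With $\mb y_k=\mb W\mb g_k$, set
\[
\mb X_k=\mb y_k\mb y_k^\top+\alpha_k(\mb B_k-\mb B_{k-1}).
\]
Since $\E_{k-1}\mb y_k\mb y_k^\top=\frac2n\Lambdab_{k-1}$ and $\alpha_k\le\alpha$,
\begin{equation}\label{eq:mean}
\E_{k-1}\mb X_k\succeq\frac1n\Lambdab_{k-1}+\frac{2\alpha_k}{ns}\mb B_{k-1}.
\end{equation}

\emph{Step 2: the fluctuations.} Let $\mb q_k=\mb W\Phib_{k-1}\mb N\eb_{a_k}$. It is a convex combination of vectors $\mb W(\eb_u-\eb_w)$ with $u,w$ alive. By \eqref{eq:white}, both $\|\mb q_k\|_2^2$ and $\|\mb y_k\|_2^2$ are at most $\rho$. As $a_k$ is uniform and $\mb N^2\preceq\mb N$, we have $\E_{k-1}\mb q_k\mb q_k^\top\preceq\frac1n\mb B_{k-1}$. By \eqref{eq:back},
\[
\mb X_k=(1+\alpha_kN_{a_ka_k})\,\mb y_k\mb y_k^\top-\alpha_k\mb y_k\mb q_k^\top-\alpha_k\mb q_k\mb y_k^\top .
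\]
Hence $\ell\|\mb X_k\|\le4\alpha\rho\ell\le1$. For any three matrices, $(\sum_i\mb M_i)(\sum_i\mb M_i)^\top\preceq3\sum_i\mb M_i\mb M_i^\top$. It follows that
\[
\mb X_k^2\preceq15\alpha^2\rho\,\mb y_k\mb y_k^\top+3\alpha\alpha_k\rho\,\mb q_k\mb q_k^\top .
\]
Our choice of $\rho$ gives $30\alpha^2\rho\ell\le1$ and $3\alpha\rho\ell\le1/s$. So
\begin{equation}\label{eq:var}
\ell\,\E_{k-1}\mb X_k^2\preceq\frac1n\Lambdab_{k-1}+\frac{\alpha_k}{ns}\mb B_{k-1}.
\end{equation}

\emph{Step 3: concentration.} We use $e^{-x}\le1-x+x^2$ for $|x|\le1$, and $\log\mb M\preceq\mb M-\mb I$ for positive definite $\mb M$. With \eqref{eq:mean} and \eqref{eq:var}, these give
\[
\log\E_{k-1}e^{-\ell\mb X_k}\preceq-\ell\,\frac{\alpha_k}{ns}\mb B_{k-1}.
\]
By \eqref{eq:tropp} and Markov's inequality, with probability at least $1-ne^{-\ell}$,
\begin{equation}\label{eq:conc}
\sum_{k=1}^{2K}\frac{\alpha_k}{ns}\mb B_{k-1}\preceq\mb I+\sum_{k=1}^{2K}\mb X_k .
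\end{equation}
For $k>K$ we have $\alpha_{k-1}-\alpha_k=\alpha_k/(ns)$. Summation by parts gives
\[
\sum_{k=1}^{2K}\alpha_k(\mb B_k-\mb B_{k-1})=\alpha_{2K}\mb B_{2K}-\alpha\mb B_0+\sum_{k=K+1}^{2K}\frac{\alpha_k}{ns}\mb B_{k-1}.
\]
By \eqref{eq:white}, $\tr\mb B_{2K}\le\rho\sum_{a<b}Q_{ab}\le n\rho$. Also $\alpha_{2K}\le\alpha e^{-K/(2ns)}\le\alpha/n$. So $\alpha_{2K}\mb B_{2K}\preceq\mb I$, and \eqref{eq:conc} yields
\[
\frac1{4nR}\sum_{k=0}^{K-1}\mb B_k\preceq2\mb I+\sum_{k=1}^{2K}\mb y_k\mb y_k^\top .
\]
Multiply on both sides by $\mb Z_0^{1/2}$. By \eqref{eq:white}, the projection $\mb Z_0^{1/2}\mb W$ fixes each $\mb g_k$ and each column of $\Phib_k\mb N$. We obtain
\begin{equation}\label{eq:key}
\mb Z_{2K}\succeq\frac1{8nR}\sum_{k=0}^{K-1}\Phib_k\mb N\Phib_k^\top .
\end{equation}

\emph{Step 4: the resistance.} Apply Lemma \ref{lem:occ} with $m=\alpha$. With probability at least $1-ne^{-\ell}$, every label has size in $[1,\alpha]$ at fewer than $K/4$ times. Assume this and \eqref{eq:key}. Let $u\ne w$ be alive at time $2K$, and let $\mb f$ satisfy $f_u=1$ and $f_w=0$. For at least $K/2$ of the times $k<K$, both $\mS_k(u)$ and $\mS_k(w)$ have more than $\alpha$ elements. At such a time put
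\[
\mb z=\frac{\1_{\mS_k(u)}}{|\mS_k(u)|}-\frac{\1_{\mS_k(w)}}{|\mS_k(w)|},\qquad\mb F=\Phib_k^\top\mb f .
\]
Then $\mb z\perp\1$ and $\mb z^\top\mb F=1$. On $\1^\perp$, which is the range of $\mb N$, we have $\mb N^+=\mb I+\mb L^+/s$. Thus $\mb z^\top\mb N^+\mb z\le2/\alpha+R/s\le3/\alpha$, and Cauchy--Schwarz gives $\mb F^\top\mb N\mb F\ge\alpha/3$. By \eqref{eq:key},
\[
\mb f^\top\mb Z_{2K}\mb f\ge\frac{K\alpha}{48nR}\ge128R\ell\alpha^2=\frac4\rho .
\]
The lemma now follows from \eqref{eq:dir}.
\end{proof}

\subsection*{B. Proof of Theorem \ref{thm:det}}

For adjacent inputs, $\betab-\betab'$ is a convex combination of the vectors $\frac\delta2(\eb_i-\eb_j)$. If $\mb C(\betab-\betab')=\mb D\thetab$, the two outputs are $\mb C\betab'+\mb D(\gammab+\thetab)$ and $\mb C\betab'+\mb D\gammab$. To prove privacy it then suffices to compare the laws of $\gammab+\thetab$ and $\gammab$.

(i) If $d(\sch)<\infty$, routing along shortest paths of $\mH$ gives such a $\thetab$ with $\|\thetab\|_1\le\delta d(\sch)/2$. The ratio of the two Laplace densities is at most $e^{\|\thetab\|_1/v}$. This proves sufficiency.

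For necessity, take nodes $i,j$ and an integer $0\le k\le\dist_\mH(\phi(i),\phi(j))$. Put $f_u=\min\{k,\dist_\mH(u,\phi(j))\}$. The entries of $\mb D^\top\mb f$ lie in $\{-1,0,1\}$. So $\xi=\mb f^\top\mb D\gammab$ satisfies $\E e^{\lambda\xi}<\infty$ for $0<\lambda<1/v$. The statistic $\mb f^\top\betab^\sharp$ equals $\xi+k\delta/2$ for the input $\frac\delta2(\eb_i-\eb_j)$, and $\xi$ for the input $0$. Privacy implies $\E e^{\lambda(\xi+k\delta/2)}\le e^\epsilon\E e^{\lambda\xi}$, that is, $\lambda k\delta/2\le\epsilon$. Let $\lambda\uparrow1/v$ and take the supremum over $i,j,k$.

(ii) By \eqref{eq:thom} and convexity, we can choose $\thetab$ with
\[
\mu:=\frac{\|\thetab\|_2}v\le\frac{\delta\sqrt{\rho(\sch)}}{2v}\le\frac\epsilon{2\sqrt{2\ell}} .
\]
Consider the log-likelihood ratio of the two laws at a sample of $\gammab+\thetab$. For Laplace noise it is a sum of independent terms. With $x_t=|\theta_t|/v$, term $t$ lies in $[-x_t,x_t]$ and has mean $e^{-x_t}-1+x_t\le x_t^2/2$. By Hoeffding's inequality, the sum exceeds $\mu^2/2+\mu\sqrt{2\ell}$ with probability at most $e^{-\ell}$. For Gaussian noise it is normal with mean $\mu^2/4$ and variance $\mu^2/2$, so the same bound holds. Since $\mu^2/2+\mu\sqrt{2\ell}\le\epsilon$, the likelihood ratio is at most $e^\epsilon$ outside an event of probability at most $e^{-\ell}$. \hfill$\square$

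\subsection*{C. Proof of Theorem \ref{thm:main}(i)}

Let $\ell=\log(3n^2/\eta)$, so that $\log n\le\ell\le3\log(n/\eta)$. By Theorem \ref{thm:det}(ii), averaged over the schedule, it suffices to show that
\begin{equation}\label{eq:goal}
\Prob\Big(\rho_T>\frac1{2\kappa^2\ell}\Big)\le(3n^2-1)e^{-\ell}.
\end{equation}
As $\rho_k$ is nonincreasing, \eqref{eq:goal} persists when $T$ grows. Lemma \ref{lem:init} gives
\begin{equation}\label{eq:base}
\Prob(\rho_k>1/x)\le e^{-\ell}\qquad\text{for }x\ge\ell\text{ and }k\ge56nRx .
\end{equation}
We distinguish cases by the term that attains the minimum in the theorem.

\emph{The minimum is $\kappa^2$.} Apply \eqref{eq:base} with $x=(1+2\kappa^2)\ell$.

\emph{The minimum is $n$.} This case is essentially Oliveira's bound on the coalescence time \cite{oliveira}, and it also follows from Lemma \ref{lem:occ} with $m=n/2$. With probability at least $1-ne^{-\ell}$, every label has size in $[1,n/2]$ at fewer than $80n^2R\ell$ times. While two given labels are alive, one of them has such a size. So for $T\ge160n^2R\ell$ only one label is alive, and $\rho_T=0$.

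\emph{The minimum is $\sqrt R\kappa$.} Then $\sqrt R\le\kappa\le n$. Let $J\ge0$ be the least integer with $2^J\ge\kappa/(4\sqrt R)$, so that $2^J\le\kappa/\sqrt R$. Apply \eqref{eq:base} with $x=32R\ell$. Then apply Lemma \ref{lem:double} successively with $\alpha=2^j$ for $0\le j<J$. These values of $\alpha$ are less than $n/4$. Except with probability at most $(1+2nJ)e^{-\ell}$, we reach
\[
\rho_T\le\frac1{32R\ell\,4^J}\le\frac1{2\kappa^2\ell}
\]
after $T=O(nR^2\,2^J\ell)=O(nR^{3/2}\kappa\ell)$ steps. Since $J\le n$, this proves \eqref{eq:goal}. \hfill$\square$

\subsection*{D. Proof of Theorem \ref{thm:main}(ii)}

\emph{Step 1: observing one node.} Put $\zeta=\max\{1-64/\kappa^2,0\}$, with the convention $0^0=1$. Let $\xi$ be a sum of $q$ independent noise variables. Let $\nu$ be the positive part of the signed measure ${\rm Law}(\xi+\delta/2)-e^\epsilon\,{\rm Law}(\xi)$. We claim that
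\begin{equation}\label{eq:hockey}
\nu(\R)\ge\frac{\epsilon^2}4\,\zeta^q .
\end{equation}
If $q=0$ then $\nu(\R)=1$. If $q>0$ and $\zeta=0$ there is nothing to prove. Otherwise let $\lambda=4\epsilon/\delta$. For both noise laws, $\E e^{\lambda\xi}\ge1$ and $\E e^{2\lambda\xi}\le\zeta^{-q}$. Since $\nu\le{\rm Law}(\xi+\delta/2)$, Cauchy--Schwarz gives
\[
(e^{2\epsilon}-e^\epsilon)\,\E e^{\lambda\xi}\le\int e^{\lambda y}\,\nu(dy)\le\sqrt{\nu(\R)}\;e^{2\epsilon}\zeta^{-q/2}.
\]
Now \eqref{eq:hockey} follows from $1-e^{-\epsilon}\ge\epsilon/2$.

Compare the inputs $\frac\delta2(\eb_i-\eb_j)$ and $0$. Given a schedule with $\phi(i)\ne\phi(j)$, node $\phi(i)$ outputs $\xi+\delta/2$ and $\xi$ respectively, where $q=\deg_\mH\phi(i)$. For each such schedule, test whether this output lies in the positive set of the signed measure. Privacy and \eqref{eq:hockey} imply
\begin{equation}\label{eq:pair}
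\eta\ge\frac{\epsilon^2}4\,\E\big[\zeta^{\deg_\mH\phi(i)};\ \phi(i)\ne\phi(j)\big].
\end{equation}
Average over $(i,j)\in\mV^2$ and pass to the reversed process. For some label $u$, with size $\sigma_k$ and degree $q_k$ at time $k$,
\begin{equation}\label{eq:avg}
\eta\ge\frac{\epsilon^2}4\,\E\Big[\sigma_T\Big(1-\frac{\sigma_T}n\Big)\zeta^{q_T}\Big].
\end{equation}

\emph{Step 2: keeping the label small.} Take an integer $2\le m\le n$. Let $\chi(\sigma)=\sin(\pi\sigma/m)$ for $0\le\sigma\le m$, and $\chi(\sigma)=0$ for $\sigma>m$. Let $p_m$ be an upper bound on the conditional probability that $\sigma$ moves in one step when $1\le\sigma<m$. We may take $p_m=2(m-1)/n$. For these $\sigma$,
\[
\tfrac12\big(\chi(\sigma+1)+\chi(\sigma-1)\big)=\cos(\pi/m)\,\chi(\sigma).
\]
Recall that $q_k$ increases by one exactly when $\sigma_k$ moves. With $x=p_m(1-\zeta\cos(\pi/m))$, we get
\[
\E_k\big[\chi(\sigma_{k+1})\zeta^{q_{k+1}}\big]\ge(1-x)\,\chi(\sigma_k)\zeta^{q_k}.
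\]
This inequality is trivial when $\chi(\sigma_k)=0$. Initially $\chi(\sigma_0)=\sin(\pi/m)\ge2/m$. Moreover $\sigma(1-\sigma/n)\ge\frac m4\chi(\sigma)$, because $\sin(\pi y)\le4y(1-y)$ on $[0,1]$. If $x\le2/3$, then $1-x\ge e^{-2x}$, and \eqref{eq:avg} yields
\begin{equation}\label{eq:low}
\eta\ge\frac{\epsilon^2}8\,e^{-2xT}.
\end{equation}

\emph{Step 3: the choice of $m$.} If $\bar\kappa\le20$, take $m=2$. Then $x=2/n\le2/3$ and $x\le40/(n\bar\kappa)$. If $\bar\kappa>20$, take $m=\lfloor\bar\kappa\rfloor\ge\frac{20}{21}\bar\kappa$. Then
\[
1-\zeta\cos\frac\pi m\le\frac{64}{\kappa^2}+\frac{\pi^2}{2m^2}\le\frac{69}{m^2}.
\]
So $x\le138/(nm)<2/3$ and $x\le145/(n\bar\kappa)$. In both cases \eqref{eq:low} gives the stated bound. \hfill$\square$

\subsection*{E. Proof of Proposition \ref{prop}}

(i) On the ring, $\mS_k(u)$ is always an arc, since it can only gain a neighboring node or lose an endpoint. In Appendix D we may therefore take $p_m=2/n$. The same choices of $m$ give $x\le2/3$ and $x\le800/(n\bar\kappa^2)$. Apply \eqref{eq:low}.

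(ii) For additive masking, $\phi$ is the identity and $\mH$ has the edges $\{a_t,b_t\}$ of the non-idle steps. The proof of \eqref{eq:pair} is unchanged. Some node $i$ has expected degree at most $2T/n$, and $\zeta\ge e^{-128/\kappa^2}$ for $\kappa\ge10$. Jensen's inequality gives $\eta\ge\frac{\epsilon^2}4\exp(-256T/(n\kappa^2))$. \hfill$\square$

\end{document}
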